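\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\out}{^{\mathrm{out}}}
\newcommand{\inc}{^{\mathrm{in}}}
\newcommand{\Cpim}{C^-_{\pi}}
\newcommand{\Rplus}{\mathbb{R}_{\geq 0}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[Stationary solutions of Petri nets with priorities: a short proof]{Stationary solutions of continuous Petri nets with priorities: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allamigeon, B\oe{}uf and Gaubert characterized by means of policies the stationary solutions of continuous Petri nets with free choice and priority routing. In these nets, a priority place has two output transitions, and a transition has at most one upstream priority place. We prove their theorem in a few lines, directly from the differential equations and routing rules that define the dynamics. The idea is that a bottleneck place with a single output remains a bottleneck forever, and that a transition has at most one upstream place of any other kind. We also recover the correspondence with the stationary solutions of the fluid discrete dynamics.
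\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Context}
Continuous Petri nets, which go back to David and Alla~\cite{DA87}, replace the firing of individual tokens by flows. Allamigeon, B\oe{}uf and Gaubert~\cite{ABG17} proposed a model of this kind in which time is attached to places and in which some places serve their output transitions in order of priority. Their motivation was the dimensioning of an emergency call center, and the quantities of interest are the flows in a stationary regime.

The main result of~\cite{ABG17}, Theorem~5 there,\footnote{Statements and equations of~\cite{ABG17} are numbered as in the arXiv version.} describes the stationary solutions by linear conditions. These depend on a \emph{policy}, which designates one bottleneck place for each transition. It follows that the continuous model has the same stationary flows as the fluid discrete model of~\cite{ABG15}.

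The proof in~\cite{ABG17} starts from a global reformulation of the dynamics. A matrix is associated with each policy and shown to be invertible, and the flow is written as an infimum over policies of expressions involving the inverse matrices. For necessity, one argues that the set of places without waiting tokens is the same at all positive times, so that a minimizing policy persists. For sufficiency, the flow is compared with every policy, through four types of transitions.

\subsection*{Contributions}
We prove the same theorem, for the same class of nets (Section~\ref{sec:dynamics}), one transition at a time. Call a place \emph{private} if it has a single output transition, and \emph{shared} otherwise. If a private place is the bottleneck of a transition at some instant, then its quantity of waiting tokens and the derivative of this quantity both vanish. In a stationary solution this quantity is affine, so the place is a bottleneck at all times. If no private place is ever the bottleneck, only one candidate is left, because a transition has at most one shared upstream place. This constructs the policy. The converse follows from a single identity, which relates the slack of a place to the growth of its queue (Section~\ref{sec:policies}).

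The resulting proof of Theorem~\ref{th:main} uses no infimum over policies, no matrix inversion and no ordering of the transitions. It does not need the flow to be constant, and it treats the initial time, at which additional queues may be empty, like any other time. We then derive the correspondence with the discrete model from the counter equations (Corollary~\ref{coro:corresp}).

Avoiding the infimum formula has a second benefit. As written in~\cite{ABG17}, this formula is not equivalent to the routing rules, and we give a counterexample with three places (Remark~\ref{rk:inf}). The theorem therefore concerns the dynamics as it is defined in~\cite[Section~2]{ABG17}. We do not discuss the separate result of~\cite{ABG17} on the dependence of the limit flow on the initial marking.

\subsection*{Related work}
The model, the matrices $S_\pi$ and $\Cpim$, and the two statements that we prove are due to~\cite{ABG17}, which contains the only earlier proof known to us. Two ingredients of our sufficiency argument also come from there: queues cannot decrease in a stationary solution, and the slacks are consequently nonnegative (inequality~(19) of that paper). What we add is the construction of the policy from private and shared places, and the removal of the global reformulation from both implications. Expressing priorities through the capacity left unused by the classes of higher or equal priority is a standard device for fluid queueing networks, see for instance~\cite{Dai95}.

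Piecewise affine counter equations for priorities were introduced by Farhi, Goursat and Quadrat~\cite{FGQ11}, and extended to the present nets in~\cite{ABG15}. The later works~\cite{ABG21,ACG24} study the stationary regimes of such equations, allowing several priority levels and addressing the question of existence. Our proofs use no result from these papers.

\section{Continuous dynamics of Petri nets}\label{sec:dynamics}

\subsection{General notation}
Let $\Pcal$ and $\Qcal$ be the finite sets of places and transitions. We write $a^-_{qp}$ for the valuation of the arc from the place $p$ to the transition $q$, and $a^+_{qp}$ for that of the arc from $q$ to $p$. Valuations are positive, and a missing arc counts as $0$. The $\Pcal\times\Qcal$ matrices $C^\pm$ have entries $C^\pm_{pq}=a^\pm_{qp}$, and $C:=C^+-C^-$. The set of upstream places of $q$ is $q\inc$, and the set of output transitions of $p$ is $p\out$. We assume that these sets are nonempty, as they are in the strongly connected nets of~\cite{ABG17}. A minimum over the empty set is $+\infty$.

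\subsection{Petri nets with free choice and priority routing}
A place $p$ is \emph{private} if $|p\out|=1$, and \emph{shared} otherwise. In the nets under consideration, each shared place $p$ is of one of two kinds.
\begin{itemize}
\item A \emph{conflict place} is the only upstream place of each of its output transitions. It carries routing proportions $\mu_{qp}>0$, for $q\in p\out$, whose sum is $1$.
\item A \emph{priority place} has two output transitions $q_+(p)$ and $q_-(p)$, the former being served first. We write $q_+$ and $q_-$ when $p$ is understood.
\end{itemize}
The free choice places of~\cite{ABG17} are the private places and the conflict places. As in that paper, no transition is allowed to have two upstream priority places. Hence
\begin{equation}\label{eq:one}
\text{\emph{every transition has at most one shared upstream place.}}
\end{equation}

\subsection{Continuous dynamics and routing rules}
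At time $t\geq0$, the place $p$ holds a quantity $m_p(t)$ of tokens under processing and a queue of $w_p(t)$ waiting tokens, and the transition $q$ fires at rate $f_q(t)$. All these quantities are nonnegative. Each place has a time constant $\tau_p>0$, and we denote by $v:=m/\tau$ the vector of processing flows $m_p/\tau_p$. Omitting the time variable, the dynamics of~\cite[Section~2.3]{ABG17} consists of the balance equations
\begin{equation}\label{eq:balance}
\dot m=C^+f-v\,,\qquad \dot w=v-C^-f\,,
\end{equation}
the earliest firing condition
\begin{equation}\label{eq:earliest}
\forall q\in\Qcal\,,\qquad \min_{p\in q\inc,\;w_p=0}\dot w_p=0\,,
\end{equation}
and the routing rules
\begin{subequations}\label{eq:routing}
\begin{align}
f_q&=\frac{\mu_{qp}\,v_p}{a^-_{qp}}
&&\text{if $q$ is an output of a conflict place $p$,}\label{eq:conflict}\\
f_{q}&=\min_{r\in q\inc,\;w_r=0}\frac{v_r-a^-_{q_+(p)\,r}\,f_{q_+(p)}}{a^-_{qr}}
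&&\text{if $q=q_-(p)$ for a priority place $p$,}\label{eq:low}\\
f_q&=\min_{r\in q\inc,\;w_r=0}\frac{v_r}{a^-_{qr}}
&&\text{otherwise.}\label{eq:other}
\end{align}
\end{subequations}
In~\eqref{eq:low}, the subtracted term is zero unless $r=p$. Rule~\eqref{eq:other} applies to the transitions $q_+(p)$, and also to those whose upstream places are all private, for which it restates~\eqref{eq:earliest}.

\section{Policies and bottleneck places}\label{sec:policies}

A \emph{policy} is a map $\pi:\Qcal\to\Pcal$ such that $\pi(q)\in q\inc$ for all $q$. For $p\in q\inc$, we set
\[
\ell_{qp}(f):=
\begin{cases}
a^-_{qp}f_q/\mu_{qp} & \text{if $p$ is a conflict place,}\\
a^-_{q_+p}f_{q_+}+a^-_{q_-p}f_{q_-} & \text{if $p$ is a priority place and $q=q_-(p)$,}\\
a^-_{qp}f_q & \text{otherwise.}
\end{cases}
\]
The matrices $S_\pi$ and $\Cpim$ of~\cite{ABG17} are defined by\footnote{In the display defining $\Cpim$ in~\cite{ABG17}, the coefficient of $f_{q_+}$ in the row of $q_-$ is indexed by the place selected by $q_+$. The priority place is meant, as rule~(9) and the proof of Theorem~5 there show.}
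\[
(S_\pi v)_q=v_{\pi(q)}\,,\qquad (\Cpim f)_q=\ell_{q\pi(q)}(f)\,.
\]

We call $s_{qp}:=v_p-\ell_{qp}(f)$ the \emph{slack} of $p$ at $q$. Subtract $f_q$ from both sides of a routing rule. Each term on the right-hand side becomes a positive multiple of the corresponding slack, so the three rules take the common form
\begin{equation}\label{eq:rule}
\forall q\in\Qcal\,,\qquad \min_{p\in q\inc,\;w_p=0}s_{qp}=0\,.
\end{equation}
For an output of a conflict place $p$, this also states that $w_p=0$, which is already required by~\eqref{eq:earliest}. Thus the dynamics is given by~\eqref{eq:balance}, \eqref{eq:earliest} and~\eqref{eq:rule}. A \emph{bottleneck} of $q$ at time $t$ is a place $p\in q\inc$ such that $w_p(t)=s_{qp}(t)=0$. By~\eqref{eq:rule}, every transition has a bottleneck at every time.

Finally, let $e_{qp}(f):=a^-_{q_-p}f_{q_-}$ if $p$ is a priority place and $q=q_+(p)$, and let $e_{qp}(f):=0$ otherwise. By the definition of $\ell_{qp}$,
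\begin{equation}\label{eq:slack}
s_{qp}=(v-C^-f)_p+e_{qp}(f)\qquad\text{if $p$ is not a conflict place.}
\end{equation}
In view of~\eqref{eq:balance}, such a place satisfies $s_{qp}\geq\dot w_p$, with equality if it is private.

\section{Stationary solutions}\label{sec:stationary}

\subsection{Stationary solutions of the discrete dynamics}\label{sec:discrete}
This subsection is needed only for Corollary~\ref{coro:corresp}. The discrete dynamics governs the number $x_p(t)$ of tokens that have entered $p$, including the initial marking $M^0_p$, and the number $z_q(t)$ of firings of $q$. In the fluid approximation, these counters and the initial marking are real valued. Given a time step $\delta>0$, the equations of~\cite{ABG15} and~\cite[Section~4.1]{ABG17} are
\begin{subequations}\label{eq:discrete}
\begin{align}
x(t)&=M^0+C^+z(t)\,,\label{eq:d1}\\
a^-_{qp}z_q(t)&=\mu_{qp}\,x_p(t-\tau_p)
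&&\text{if $q$ is an output of a conflict place $p$,}\label{eq:d2}\\
z_q(t)&=\min_{p\in q\inc}\frac{x_p(t-\tau_p)-y_{qp}(t)}{a^-_{qp}}
&&\text{otherwise.}\label{eq:d3}
\end{align}
\end{subequations}
Here $y_{qp}(t)$ is $0$ if $p$ is private, $a^-_{q_+p}z_{q_+}(t)$ if $q=q_-(p)$, and $a^-_{q_-p}z_{q_-}(t-\delta)$ if $q=q_+(p)$. As in~\cite[Section~4]{ABG15}, a \emph{stationary solution} is a pair $(\rho,u)$, with $\rho\geq0$, such that the functions $x_p(t)=u_p+t\rho_p$ and $z_q(t)=u_q+t\rho_q$ satisfy~\eqref{eq:discrete} for all large $t\in\delta\N$.

For affine counters, put $f:=(\rho_q)_{q\in\Qcal}$ and $W_p(t):=x_p(t-\tau_p)-(C^-z(t))_p$. Subtracting $z_q(t)$ from both sides of~\eqref{eq:d3} and clearing the positive denominators turns this equation into
\begin{equation}\label{eq:drule}
\min_{p\in q\inc}\bigl(W_p(t)+\delta\,e_{qp}(f)\bigr)=0\,.
\end{equation}

\subsection{Stationary solutions of the continuous dynamics}
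A solution $(m,w,f)$ of the continuous dynamics is \emph{stationary} if $m$ is constant and $w$ is affine.

\begin{theorem}[{\cite[Theorem~5]{ABG17}}]\label{th:main}
Consider a net as in Section~\ref{sec:dynamics}, and let $m,w:\Rplus\to\Rplus^{\Pcal}$ and $f:\Rplus\to\Rplus^{\Qcal}$, with $m$ constant and $w$ affine. Then $(m,w,f)$ is a stationary solution of the continuous dynamics~\eqref{eq:balance}--\eqref{eq:routing} if and only if there is a policy $\pi$ such that, at all times $t\geq0$,
\begin{subequations}\label{eq:cns}
\begin{align}
m/\tau&=C^+f\,,\label{eq:a}\\
\dot w&=m/\tau-C^-f\,,\label{eq:b}\\
Cf&\geq0\,,\label{eq:c}\\
S_\pi w&=0\,,\label{eq:d}\\
(S_\pi C^+-\Cpim)f&=0\,.\label{eq:e}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Since $m$ is constant, \eqref{eq:a} and~\eqref{eq:b} are the balance equations~\eqref{eq:balance}, so we may assume them. A nonnegative affine function on $\Rplus$ has a nonnegative slope, hence $Cf=\dot w\geq0$ and~\eqref{eq:c} is automatic. By~\eqref{eq:a}, conditions~\eqref{eq:d} and~\eqref{eq:e} say that $\pi(q)$ is a bottleneck of $q$ at all times, for every $q$.

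Suppose that $(m,w,f)$ is a solution, and fix $q$. If a private place $p$ is a bottleneck of $q$ at some time, then $w_p$ and $\dot w_p=s_{qp}$ vanish at that time. As $w_p$ is affine, they vanish at all times, and we take $\pi(q):=p$. Otherwise, $q$ has a shared bottleneck at every time. By~\eqref{eq:one}, this is always the same place, and we take it as $\pi(q)$.

Conversely, suppose that $\pi(q)$ is a bottleneck of $q$ at all times. Then $\pi(q)$ contributes the term $0$ to the minima in~\eqref{eq:earliest} and~\eqref{eq:rule}. Any other $p\in q\inc$ is not a conflict place, since $q$ then has several upstream places, and so $s_{qp}\geq\dot w_p\geq0$ by~\eqref{eq:slack}. Both minima are therefore $0$.
\end{proof}

We now compare the two dynamics.

\begin{corollary}[{\cite[Corollary~6]{ABG17}}]\label{coro:corresp}
Consider a net as in Section~\ref{sec:dynamics}, and any time step $\delta>0$.
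\begin{enumerate}
\item[(i)] Let $(m,w,f)$ be a stationary solution of the continuous dynamics. Then $f$ is constant, and
\[
\rho_q:=f_q\,,\qquad \rho_p:=m_p/\tau_p\,,\qquad u_q:=0\,,\qquad u_p:=m_p
\]
define a stationary solution of the discrete dynamics with initial marking $M^0=m$.
\item[(ii)] Let $(\rho,u)$ be a stationary solution of the discrete dynamics, and set $f_q:=\rho_q$ and $m_p:=\rho_p\tau_p$. Then some policy $\pi$ satisfies~\eqref{eq:e}. For every such policy and every $w^0\geq0$ with $S_\pi w^0=0$, the triple $(m,\,w^0+tCf,\,f)$ is a stationary solution of the continuous dynamics.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\pi$ be given by Theorem~\ref{th:main}. The equation $s_{q\pi(q)}=0$ expresses $f_q$ in terms of the constant vector $v$, first for the transitions which are not of the form $q_-(p)$, and then for the remaining ones. So $f$ is constant.

The proposed counters are $z(t)=tf$ and $x(t)=m+tv$. They satisfy $x_p(t-\tau_p)=tv_p$, so that $W(t)=t\dot w$. Equations~\eqref{eq:d1} and~\eqref{eq:d2} follow from~\eqref{eq:a} and~\eqref{eq:conflict}. The terms of~\eqref{eq:drule} are $t\dot w_p+\delta e_{qp}(f)\geq0$. The term $p=\pi(q)$ is zero, because the nonnegative numbers $\dot w_p$ and $e_{qp}(f)$ add up to $s_{qp}=0$.

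(ii) Taking slopes in~\eqref{eq:d1} gives $v=C^+f$. Hence $W$ has slope $v-C^-f=Cf$. If $p$ is a conflict place, taking slopes in~\eqref{eq:d2} gives $s_{qp}=0$ for all $q\in p\out$, and so $(Cf)_p=\sum_{q\in p\out}\mu_{qp}s_{qp}=0$. We set $\pi(q):=p$ for these transitions. Any other place $p$ has an output $q$ with $e_{qp}(f)=0$, so~\eqref{eq:drule} shows that $W_p(t)\geq0$ for large $t$. Thus $Cf\geq0$.

For each remaining transition $q$, choose as $\pi(q)$ a place $p$ that attains the minimum in~\eqref{eq:drule} for infinitely many $t\in\delta\N$. The affine function $W_p$ is then constant, equal to $-\delta e_{qp}(f)$. Since it is nonnegative for large $t$, we get $e_{qp}(f)=0$ and $(Cf)_p=0$. By~\eqref{eq:slack}, $s_{qp}=0$. This proves~\eqref{eq:e}.

Finally, let $\pi$ be any policy satisfying~\eqref{eq:e}. For each $q$, we have $(Cf)_{\pi(q)}=0$: either $\pi(q)$ is a conflict place, or $0\leq(Cf)_{\pi(q)}\leq s_{q\pi(q)}=0$. So $w^0+tCf$ is nonnegative and satisfies~\eqref{eq:b} and~\eqref{eq:d}, and Theorem~\ref{th:main} applies.
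\end{proof}

\begin{remark}\label{rk:inf}
In~\cite[Equation~(10a)]{ABG17}, the routing rules are summarized by the componentwise infimum
\begin{equation}\label{eq:inf}
f=\inf_{\pi\,:\,S_\pi w=0}(\Cpim)^{-1}S_\pi v\,.
\end{equation}
This does not follow from the rules, because $(\Cpim)^{-1}$ may have negative entries. Consider a priority place $p$, two private places $r$ and $b$, and three transitions, which consume and produce tokens as follows:
\[
q_+:\ p+r\to b\,,\qquad q_-:\ p\to b\,,\qquad q_0:\ 2b\to 2p+r\,.
\]
This net is strongly connected and has no self-loop. Take all the time constants equal to $1$, and
\[
(m_p,m_r,m_b)=(2,1,2)\,,\qquad w=0\,,\qquad f_{q_+}=f_{q_-}=f_{q_0}=1\,.
\]
This triple satisfies~\eqref{eq:balance}--\eqref{eq:routing}, and it satisfies~\eqref{eq:cns} with $\pi(q_+)=r$. However, for the policy with $\pi(q_+)=p$, the vector $(\Cpim)^{-1}S_\pi v$ has entry $2$ at $q_+$ and entry $0$ at $q_-$. So~\eqref{eq:inf} would force $f_{q_-}\leq0$. In particular, Theorem~\ref{th:main} would be false if~\eqref{eq:inf} were taken as the definition of the flow. A correct formula is obtained by not inverting the matrices: \eqref{eq:rule} is equivalent to $\inf_{\pi\,:\,S_\pi w=0}(S_\pi v-\Cpim f)=0$. The inequalities checked in the proof of~\cite{ABG17} are the ones needed for this version.
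\end{remark}

\section{Conclusion}
The characterization of stationary solutions by policies rests on two facts: a transition has at most one shared upstream place, and the slack of a place other than a conflict place is at least the growth rate of its queue, with equality for private places. The argument concerns stationary solutions only, and leaves aside the convergence of trajectories towards them, a question raised in~\cite{ABG17}.

\end{document}
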